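# Sharp evaluation complexity of linear optimal control problems with few switching times

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the variational inequality arising from a linear control system with one bounded input and a convex terminal cost whose gradient is $L$-Lipschitz continuous. The state dimension is unrestricted, the input-to-state kernel and its first $\nu\ge0$ derivatives are bounded by one, and only evaluations of the cost and its gradient are counted. If some optimal control is bang-bang with at most $s$ switches, we prove that the smallest worst-case cost error after $n\ge s\ge1$ evaluations has the exact order $Ls^2n^{-5-2\nu}$. A deterministic projection algorithm that knows only $s$ attains this order. The lower bound holds for all randomized methods, even when the system is known and the optimal control is unique. As an application, we consider a single switch at which the switching function satisfies a growth bound of order $\kappa$. The switching time can be located to accuracy $\varepsilon$ with polylogarithmically many evaluations, uniformly in the state dimension, if and only if $\kappa\le2\nu+1$. Above this threshold the complexity has the exact order $\varepsilon^{-(\kappa-2\nu-1)/(2\nu+5)}$.

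**Keywords** Variational inequality · Optimal control · Bang-bang control · Projection method · Oracle complexity

**Mathematics Subject Classification (2020)** 49J30 · 49M05 · 65K15 · 68Q17 · 90C25

## 1 Introduction

Let $\mathcal H=L^2(0,1)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $V=\{p\in\mathcal H:|p(t)|\le1\text{ a.e.}\}$. Euclidean norms are written $|\cdot|$. Consider the system $\dot x=Q(t)x+W(t)p(t)$, $x(0)=x_0\in\mathbb R^d$, with continuous coefficients. Its terminal state is
$$x(1)=\bar x+Ap,\qquad Ap=\int_0^1b(t)p(t)\,dt,$$
where the *kernel* $b(t)$ is the image of $W(t)$ under the transition matrix from time $t$ to time $1$. For a convex differentiable function $\Phi$, the optimal control problem is
$$g^*=\min_{p\in V}g(p),\qquad g(p)=\Phi(\bar x+Ap).\tag{OCP}$$
With $G=\nabla g$, it is equivalent to the variational inequality
$$\text{find }p^*\in V\text{ such that }\langle Gp^*,q-p^*\rangle\ge0,\quad\forall q\in V.\tag{VIP}$$
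The function $Gp^*$ is the *switching function*. An *evaluation* at $p\in\mathcal H$ returns $g(p)$ and $Gp$. It costs one solution of the state equation and one of the adjoint equation.

Tan, Qin and Yao [1] proposed two inertial projection algorithms for bilevel pseudomonotone variational inequalities and applied them to (VIP); see [2] for an earlier application of this kind. In their control experiments, the second algorithm takes the form
$$\begin{cases}u_k=p_k+\tau_k(p_k-p_{k-1}),\quad y_k=P_V(u_k-\vartheta_kGu_k),\\ c_k=u_k-y_k-\vartheta_k(Gu_k-Gy_k),\\ p_{k+1}=(1-0.9\varphi_k)\Big(u_k-\theta(1-\phi)\dfrac{\|u_k-y_k\|^2}{\|c_k\|^2}\,c_k\Big).\end{cases}\tag{1.1}$$
Here $\theta\in(0,2)$, $\phi,\varphi_k\in(0,1)$, the inertial steps have total length below $1/8$, and $\vartheta_k$ comes from an Armijo search with a fixed initial value $\vartheta$. Both algorithms converge in norm without knowing the Lipschitz constant, but no rate is given in [1].

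Their worst-case error after $n$ iterations is at least of order $1/n$. Indeed, take $g(p)=a\int_0^1p$ with $a=1/(8\vartheta n)$, and $p_0=p_1=0$. For $n$ iterations the projections are inactive and the two algorithms coincide. The iterates are constants of modulus at most $1/8+2\vartheta an=3/8$, so the error exceeds $a/2$.

Faster general methods exist. Accelerated gradient projection has error $O(n^{-2})$ [3]. For unconstrained quadratics whose Hessian has bounded trace, Liu et al. [4] obtained a cube-root complexity, up to logarithms. Recent work on mismatched geometries [5, 6] gives the rate $n^{-3}$, up to logarithms, for Euclidean-smooth functions on the $\ell_1$ ball. When the switching function has zeros of order at most $\kappa$, gradient projection reaches $L^1$ accuracy $\varepsilon$ in $O(\varepsilon^{-\kappa})$ steps (see [7] for the corresponding $L^2$ estimate). For $\kappa>1$, the conditional gradient analysis of Dunn [8] leads to $O(\varepsilon^{-(\kappa-1)})$ steps.

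The three control problems solved in [1] have a further property: their solutions switch three times, once and once. Switching-point methods such as [9] use this property to reduce the problem to a few real unknowns. This raises the following question. *How far can (1.1) be improved if one knows that the solution has few switches? In particular, can a single switching time always be found about as cheaply as by bisection?*

We answer this question for convex $\Phi$ with $L$-Lipschitz gradient, kernels with derivatives up to order $\nu$ bounded by one, and unrestricted state dimension.

- With at most $s$ switches and $n\ge s$ evaluations, the optimal worst-case error has order $Ls^2n^{-5-2\nu}$, for deterministic and randomized methods alike. For continuous coefficients, as in [1], and one switch, the order is $n^{-5}$.
- For one switch with a growth bound of order $\kappa$, polylogarithmically many evaluations suffice exactly when $\kappa\le2\nu+1$. Above this threshold we find the exact order. For $\nu=0$ it is $\varepsilon^{-(\kappa-1)/5}$.

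To our knowledge, neither the upper nor the lower bounds were known. They count evaluations only, and we make no claim about the arithmetic cost of our algorithm.

Several ingredients come from earlier work. The centroid method is classical [10], and centers of localization sets were combined with acceleration in [6, 11]. Updating a low-rank model when a smoothness test fails follows [12]. Our localization measure is known from universal coding [13]. The lower bound uses a locally smoothed maximum, as in [14], and a reduction to a guessing game, in the spirit of [15].

Section 2 collects the results that we quote. Section 3 presents the algorithm and the matching lower bound. Section 4 treats the location of a switching time, and Section 5 concludes.

## 2 Preliminaries

A *method with $n$ evaluations* chooses at most $n$ points of $\mathcal H$ adaptively, possibly at random, and receives an evaluation at each. It then returns a control in $V$, or a number in Section 4. Its other computations are unrestricted.

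For a bounded, self-adjoint, coercive operator $H$, put $\|v\|_H^2=\langle Hv,v\rangle$. We write $v\otimes v$ for the operator $\langle v,\cdot\rangle v$. If $H=hI+\sum_{i=1}^lv_i\otimes v_i$ with $h>0$, then
$$\det(H/h)=\det\big(I_l+h^{-1}(\langle v_i,v_j\rangle)_{i,j}\big).\tag{2.1}$$
If $\Phi$ is convex on $\mathbb R^d$ with $L$-Lipschitz gradient, the Baillon–Haddad theorem [16] gives
$$|\nabla\Phi(x)-\nabla\Phi(x')|^2\le L\langle\nabla\Phi(x)-\nabla\Phi(x'),x-x'\rangle.\tag{2.2}$$

**Lemma 2.1** (Grünbaum's inequality, see [17]) *For a nonzero finite measure with a log-concave density on a Euclidean space, every half-space whose boundary contains the centroid carries a fraction between $1/e$ and $1-1/e$ of the mass.*

**Lemma 2.2** ([18]) *For centered jointly Gaussian variables $Z_1,\dots,Z_k$ and numbers $a_i\ge0$,*
$$\mathbb P(|Z_i|\le a_i\text{ for all }i)\ge\prod_i\mathbb P(|Z_i|\le a_i).$$

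Let $E_N\subset\mathcal H$ consist of the functions that are constant on each of $N$ equal subintervals of $[0,1]$. Let $\mathcal M_N\subset E_N$ consist of the nondecreasing ones with values in $[0,1]$. For a compact convex set $K$ in an $N$-dimensional Euclidean space, put
$$\mathcal W(K)=(2\pi)^{-N/2}\int e^{-\operatorname{dist}(\xi,K)^2/2}\,d\xi,$$
and let $V_k(K)$ be its $k$th intrinsic volume, which is homogeneous of degree $k$.

**Lemma 2.3** ([19, 20]) *We have*
$$\mathcal W(K)=\sum_k(2\pi)^{-k/2}V_k(K),\qquad V_k(\mathcal M_N)\le\frac{\pi^{k/2}}{k!\,\Gamma(1+k/2)}.$$

The identity is Hadwiger's formula. Gao and Vitale showed that the last fraction is the $k$th intrinsic volume of the closed convex hull of $\{\mathbf 1_{[0,t]}:0\le t\le1\}$. After time reversal, that set contains $\mathcal M_N$.

**Lemma 2.4** (see [16]) *Let $F$ be convex and $2$-Lipschitz on a Euclidean space, let $\rho>0$, and put $F_\rho(u)=\min_v\{F(v)+|u-v|^2/(2\rho)\}$. Then $F_\rho$ is convex, $\nabla F_\rho$ is $1/\rho$-Lipschitz, and $F-2\rho\le F_\rho\le F$. The minimizer is $v=u-\rho\nabla F_\rho(u)$, and $|u-v|\le2\rho$. Consequently, if two such functions agree on the closed ball of radius $2\rho$ about $u$, their envelopes have the same value and gradient at $u$.*

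## 3 Main results

Fix integers $\nu\ge0$ and $s\ge1$. We use the following conditions, none of which restricts $d$.

- **(C1)** The kernel $b$ is of class $C^\nu$, and $|b^{(i)}(t)|\le1$ for $0\le i\le\nu$ and $t\in[0,1]$.
- **(C2)** The function $\Phi:\mathbb R^d\to\mathbb R$ is convex, and $\nabla\Phi$ is $L$-Lipschitz continuous with $L>0$.
- **(C3)** Some optimal control $p^*$ takes only the values $\pm1$ and has at most $s$ switches.

The symbols $c_\nu$ and $C_\nu$ denote positive constants that depend only on $\nu$ and may change from line to line.

### 3.1 The variable metric centroid projection algorithm

Our scheme differs from (1.1) in two main ways. A failed step size test enlarges the metric in one direction, instead of shortening the step in all directions. The extrapolation points toward a weighted centroid of the remaining candidate solutions.

---

**Algorithm 3.1** Halving the error.

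**Initialization:** The input is $\varepsilon>0$, an integer $m\ge1$, and $p\in V$ with $g(p)-g^*\le2\varepsilon$. Put
$$r=\frac{3s}{m^{3/2}},\quad h=\frac{m\varepsilon}{9r^2}=\frac{\varepsilon m^4}{81s^2},\quad N=\Big\lceil\frac{4se^m}{r^2}\Big\rceil,\quad K=3s(\mathcal M_N-\mathcal M_N).$$
Let $\omega$ be the measure on $E_N$ with density $(2\pi r^2)^{-N/2}\exp(-\operatorname{dist}(\xi,K)^2/(2r^2))$. Set $H=hI$ and $P=E_N$.

**Step 1.** Let $z$ be the centroid of $\omega$ restricted to $P$. Compute
$$u=p+\frac{z-p}{m},\qquad y=\arg\min_{q\in V}\Big\{\langle Gu,q\rangle+\frac12\|q-u\|_H^2\Big\}.$$

**Step 2 (update).** If
$$g(y)\le g(u)+\langle Gu,y-u\rangle+\tfrac12\|y-u\|_H^2,\tag{3.1}$$
go to Step 3. Otherwise replace $H$ by $H+v\otimes v$, where
$$v=\frac{Gy-Gu}{\langle Gy-Gu,y-u\rangle^{1/2}}.$$
If now $\det(H/h)>e^m$, stop and report failure. If not, go to Step 1.

**Step 3 (descent).** If $g(y)\le g(p)-\varepsilon/(2m)$, replace $p$ by $y$ and go to Step 1.

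**Step 4 (cut).** Put $w=H(u-y)$ and replace $P$ by $\{\xi\in P:\langle w,\xi-z\rangle\le0\}$. If this is cut number $12m$, return $p$. Otherwise go to Step 1.

---

The density of $\omega$ is log-concave and $P$ is convex. By Lemma 2.1, $\omega(P)$ stays positive, so the centroid is always defined.

**Lemma 3.1** *We have $\omega(E_N)\le e^{4m}$.*

*Proof* Put $a=m^{3/2}$. By scaling, $\omega(E_N)=\mathcal W(a(\mathcal M_N-\mathcal M_N))$. Since $\Gamma(1+k/2)\ge\int_m^\infty t^{k/2}e^{-t}dt\ge m^{k/2}e^{-m}$, Lemma 2.3 yields
$$\mathcal W(\sqrt2\,a\mathcal M_N)\le\sum_{k\ge0}\frac{a^k}{k!\,\Gamma(1+k/2)}\le e^m\sum_{k\ge0}\frac{m^k}{k!}=e^{2m}.$$
By Fubini's theorem, the set $B=(\sqrt2\,a\mathcal M_N)\times(\sqrt2\,a\mathcal M_N)$ satisfies $\mathcal W(B)\le e^{4m}$.

Use the orthogonal coordinates $(\xi,\xi')=(q_1-q_2,q_1+q_2)/\sqrt2$ on $E_N\times E_N$. The projection of $B$ onto the first coordinate is $B_1=a(\mathcal M_N-\mathcal M_N)$. Given $\xi$, choose $(\zeta,\zeta')\in B$ with $|\xi-\zeta|=\operatorname{dist}(\xi,B_1)$. Then
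$$\operatorname{dist}((\xi,\xi'),B)^2\le\operatorname{dist}(\xi,B_1)^2+|\xi'-\zeta'|^2.$$
Exponentiating and integrating first in $\xi'$ gives $\mathcal W(B_1)\le\mathcal W(B)$. □

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $LAA^*$, extended by zeros, and put $\mathcal E(t)=\sum_j\ln^+(\lambda_j/t)$.

**Lemma 3.2** *Suppose that (C2) holds. After $l$ updates in Algorithm 3.1,*
$$2l/5\le\ln\det(H/h)\le2\mathcal E(h/5).$$

*Proof* If (3.1) fails, then $y\ne u$, and convexity gives
$$\langle Gy-Gu,y-u\rangle\ge g(y)-g(u)-\langle Gu,y-u\rangle>\tfrac12\|y-u\|_H^2.$$
Hence $v$ is defined and $\|v\|_{H^{-1}}^2\ge\langle v,y-u\rangle^2/\|y-u\|_H^2>1/2$. The update multiplies the determinant by $1+\|v\|_{H^{-1}}^2>3/2>e^{2/5}$. This proves the first inequality.

By (2.2), each update vector is $v_i=\sqrt L\,A^*\xi_i$ with $|\xi_i|\le1$. Let $\Xi$ be the matrix with columns $\xi_1,\dots,\xi_l$. Let $D$ have the eigenvectors of $LAA^*$ and the eigenvalues $\max\{1,5\lambda_j/h\}$. Then $D\succeq I_d$ and $LAA^*/h\preceq D/5$. By (2.1),
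$$\begin{aligned}\det(H/h)&\le\det(I_l+\Xi^{\mathsf T}D\Xi/5)=\det(I_d+D^{1/2}\Xi\Xi^{\mathsf T}D^{1/2}/5)\\&\le\det D\cdot\det(I_d+\Xi\Xi^{\mathsf T}/5)\le e^{\mathcal E(h/5)+l/5}.\end{aligned}$$
Since $l/5\le\frac12\ln\det(H/h)$, the second inequality follows. □

**Lemma 3.3** *Suppose that (C2) and (C3) hold. Algorithm 3.1 stops after at most $40m$ evaluations. Unless it reports failure, its output satisfies $g(p)-g^*\le\varepsilon$.*

*Proof* There are at most $12m$ cuts and $4m$ descents. By Lemma 3.2 there are at most $\lfloor5m/2\rfloor+1\le3m$ updates. Each iteration needs two evaluations and the initial value $g(p)$ needs one, which gives the count.

Suppose that the output has error greater than $\varepsilon$. Then so does every earlier value of $p$. Let $\bar H$ be the final metric. Every earlier metric satisfies $hI\preceq H\preceq\bar H\preceq he^mI$.

Let $\bar p$ be the orthogonal projection of $p^*$ onto $E_N$. The control $p^*$ is a difference of two nondecreasing functions with values in $[0,2s+1]$. Averaging over cells preserves this property, so $\bar p\in K$. Also $\|p^*-\bar p\|^2\le4s/N$, and therefore
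$$\|p^*-\bar p\|_{\bar H}\le r\sqrt h.\tag{3.2}$$

**Claim 1** *At every cut, $\langle w,z-\bar p\rangle>2r\sqrt h\,\|w\|_{\bar H^{-1}}$.*

The definition of $y$ gives $\langle Gu-w,q-y\rangle\ge0$ for $q\in V$. Together with (3.1) and convexity, this yields
$$g(y)\le g(q)+\langle w,u-q\rangle-\tfrac12\|w\|_{H^{-1}}^2.$$
Take $q=p+(p^*-p)/m$. Then $u-q=(z-p^*)/m$ and $g(q)<g(p)-\varepsilon/m$. Since Step 3 was rejected, $g(y)>g(p)-\varepsilon/(2m)$. Thus
$$\frac1m\langle w,z-p^*\rangle>\frac{\varepsilon}{2m}+\frac12\|w\|_{H^{-1}}^2\ge\sqrt{\frac\varepsilon m}\,\|w\|_{\bar H^{-1}}.$$
The claim follows from $\sqrt{m\varepsilon}=3r\sqrt h$ and (3.2).

**Claim 2** *The final set $P$ satisfies $\omega(P)\ge e^{-m/2}(0.95)^{12m}$.*

Let $\bar H_E$ be the compression of $\bar H$ to $E_N$. Projecting the update vectors decreases their Gram matrix, so (2.1) gives $\det(\bar H_E/h)\le e^m$. Let $\gamma$ be the Gaussian probability measure on $E_N$ with mean $\bar p$ and covariance $r^2h\bar H_E^{-1}$. Since $\operatorname{dist}(\xi,K)^2\le\|\xi-\bar p\|_{\bar H}^2/h$, comparison of densities gives $\omega\ge e^{-m/2}\gamma$.

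Under $\gamma$, the variable $\langle w,\xi-\bar p\rangle$ is centered, with standard deviation at most $r\sqrt h\,\|w\|_{\bar H^{-1}}$. If these variables are within two standard deviations of zero for all cuts, then $\xi\in P$ by Claim 1. By Lemma 2.2, this event has probability at least $(0.95)^{12m}$. This proves Claim 2.

The strict inequality in Claim 1 shows that no cut vector is orthogonal to $E_N$. Lemmas 2.1 and 3.1 therefore give $\omega(P)\le e^{4m}(1-1/e)^{12m}$. Since $0.95/(1-1/e)>e^{2/5}$, Claim 2 now implies $4.8m<4.5m$, a contradiction. □

**Lemma 3.4** *Suppose that (C1) holds and $|b^{(\nu)}|\le\beta$. Then, for $t>0$,*
$$\mathcal E(t)\le\nu\ln^+(L/t)+(\nu+1)(2\nu+1)(L\beta^2/t)^{1/(2\nu+1)}.$$

*Proof* Divide $[0,1]$ into $k$ equal intervals. On each, replace $b$ by a Taylor polynomial of degree $\nu-1$, or by zero if $\nu=0$. The resulting operator has rank at most $\nu k$, and its Hilbert–Schmidt distance from $A$ is at most $\beta k^{-\nu}$. Hence $\sum_{j>\nu k}\lambda_j\le L\beta^2k^{-2\nu}$, and so $\lambda_{(\nu+1)k}\le L\beta^2k^{-2\nu-1}$.

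The first $\nu$ eigenvalues are at most $L$. Group the others into consecutive blocks of length $\nu+1$, and use $\sum_{k\ge1}\ln^+(a/k)\le\int_0^a\ln(a/x)\,dx=a$ with $a=(L\beta^2/t)^{1/(2\nu+1)}$. □

---

**Algorithm 3.2** The complete method.

**Initialization:** Put $p_0=-\operatorname{sign}(G0)$ and $\varepsilon_0=g(p_0)-g(0)-\langle G0,p_0\rangle$. If $\varepsilon_0=0$, stop.

**Stage $i\ge1$:** Put $\varepsilon_i=2^{-i}\varepsilon_0$. Run Algorithm 3.1 from $p_{i-1}$ with $\varepsilon=\varepsilon_i$ and $m=1,2,4,\dots$, until a run does not fail. Call its output $p_i$.

---

**Theorem 3.1** *Suppose that (C1)–(C3) hold and $|b^{(\nu)}|\le\beta\le1$. Algorithm 3.2 satisfies $g(p_i)-g^*\le\varepsilon_i$ for all $i$. For every $\varepsilon>0$, it reaches $\varepsilon_i\le\varepsilon$ within*
$$C_\nu\Big[\Big(\frac{L\beta^2s^2}{\varepsilon}\Big)^{1/(2\nu+5)}+\ln^2\Big(2+\frac{Ls^2}{\varepsilon}\Big)\Big]\tag{3.3}$$
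*evaluations. In particular, the last control $p_i$ obtained within $n\ge1$ evaluations satisfies*
$$g(p_i)-g^*\le C_\nu\frac{Ls^2}{n^{2\nu+5}}.\tag{3.4}$$

*Proof* Convexity gives $g^*\ge g(0)+\langle G0,p_0\rangle$. Since $|Ap_0|\le1$, we get $g(p_0)-g^*\le\varepsilon_0\le L/2$. The error bounds follow by induction from Lemma 3.3.

At stage $i$, put $T_i=Ls^2/\varepsilon_i\ge4$. Lemmas 3.2 and 3.4 give
$$\ln\det(H/h)\le2\nu\ln(405T_i)+C_\nu\big(\beta^2T_i/m^4\big)^{1/(2\nu+1)}.$$
The right-hand side is at most $m$ whenever $m\ge C_\nu[\ln T_i+(\beta^2T_i)^{1/(2\nu+5)}]$, and such a run cannot fail. Because $m$ is doubled, the whole stage costs at most a constant multiple of this threshold.

Only stages with $\varepsilon_i>\varepsilon/2$ are needed. There are at most $\log_2^+(L/\varepsilon)$ of them, and $T_i$ doubles at each stage. Summation proves (3.3).

For $\beta=1$ and $\varepsilon\le L$, the logarithmic term is absorbed by the first term. Solving for $\varepsilon$ gives (3.4) whenever its right-hand side is at most $L$. Otherwise (3.4) follows from $\varepsilon_0\le L/2$, since $p_0$ is available after one evaluation. □

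**Remark 3.1** Like the algorithms in [1], Algorithm 3.2 does not use $L$. It does not use $\nu$, $d$ or the system matrices either. If $p^*$ is the only optimal control, then $p_i\to p^*$ in norm. Indeed, every weak cluster point is optimal, and $\|p_i\|\le1=\|p^*\|$.

### 3.2 The matching lower bound

We construct a system in which each of $N$ state coordinates detects a switch in one short time interval. The terminal cost hides the intervals in which the switches should occur.

Let $R\in(0,1]$ and $N=sM\ge6$, where $M\ge2$ is an integer. Let $\sigma\ge0$ be a $C^\nu$ function on $[0,1]$ that vanishes on $[0,R]$. Theorem 3.2 uses $R=1$ and $\sigma=0$; the general case is needed in Section 4.

*The candidate solutions.* Divide $[0,R]$ into $N$ equal cells, and divide their indices into consecutive blocks $B_1,\dots,B_s$ of size $M$. Let $J$ contain one index from each block, and let $t_1<\dots<t_s$ be the midpoints of the corresponding cells. Put
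$$p_J(t)=-\operatorname{sign}\prod_{i=1}^s(t-t_i).$$

*The system.* Fix a nonzero $\psi\in C^\infty(\mathbb R)$ supported in $[0,1]$, with $\psi(1-t)=-\psi(t)$, $\psi\ge0$ on $[0,1/2]$, and $|\psi^{(i)}|\le1/2$ for $0\le i\le\nu$. Set
$$\alpha=\int|\psi|,\quad\ell=\alpha\Big(\frac RN\Big)^{\nu+1},\quad\delta=\frac\ell M,\quad\rho=\frac\delta{16N},\quad\eta=\frac\delta{32R}\le1.$$
Let $c(t)$ be a positive constant multiple of $(1,t,\dots,t^{s-1})$ whose derivatives of orders $0,\dots,\nu$ have norm at most $1/2$ on $[0,1]$. Define $q_J\in\mathbb R^s$ by
$$\prod_i(t-t_i)=t^s+\langle q_J,c(t)\rangle,$$
and choose $\bar q\ge\max_J|q_J|$. For $s=1$ we take $c=1/2$ and $\bar q=2R$. Put $\Lambda=L\rho\eta/\bar q$.

The terminal state is $(x,y,z)\in\mathbb R^N\times\mathbb R^s\times\mathbb R$, where
$$x_j=(-1)^{s-i}\Big(\frac RN\Big)^\nu\int_0^1\psi\Big(\frac{Nt}R-j+1\Big)p(t)\,dt\qquad(j\in B_i),$$
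$$y=\int_0^1c(t)(p(t)+1)\,dt,\qquad z=\gamma_0\int_0^1(\Lambda t^s+\sigma(t))p(t)\,dt.$$
Here $\gamma_0>0$ is so small that the last kernel and its first $\nu$ derivatives are bounded by $1/2$. This is a system with $Q=0$ and a suitable initial state, and it does not depend on $J$. The first $N$ kernels are supported in different cells, so (C1) holds. At $p=p_J$ we have
$$x_j=\ell\ \ (j\in J),\qquad x_j=0\ \ (j\notin J),\qquad|y|\le R.\tag{3.5}$$

*The terminal cost.* For integers $k_1,\dots,k_N\in\{0,\dots,N\}$, define
$$f(x)=\max\Big\{\frac1N\sum_{i=1}^s\Big(\ell-\sum_{j\in B_i}x_j\Big)_+,\ \max_{j\notin J}(x_j-4\rho k_j)\Big\},$$
$$F(x,y)=\max\Big\{f(x)+\eta|y|,\ \frac\delta8+\frac\eta{\bar q}\langle q_J,y\rangle\Big\},\qquad\Phi(x,y,z)=L\rho F_\rho(x,y)+\frac z{\gamma_0}.$$
The function $f$ is convex and $1$-Lipschitz, and $F$ is convex and $2$-Lipschitz. By Lemma 2.4, (C2) holds.

**Lemma 3.5** *The control $p_J$ is the unique optimal control, and*
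$$Gp_J(t)=\Lambda\prod_{i=1}^s(t-t_i)+\sigma(t).\tag{3.6}$$
*If the terminal state of $p\in V$ satisfies $f(x)\ge\delta/4$, then $g(p)-g^*\ge L\delta^2/(256N)$.*

*Proof* By (3.5), $f=0$ at the terminal state of $p_J$. On the ball of radius $2\rho$ about this state, the first entry of $F$ is at most $\delta/32+4\rho$. The second is at least $3\delta/32-2\rho$. Since $6\rho\le\delta/16$, the function $F$ equals its affine second entry there. Lemma 2.4 gives (3.6).

The function (3.6) has the sign of $-p_J$ almost everywhere. Hence $\langle Gp_J,p-p_J\rangle>0$ for every other $p\in V$, and convexity proves the first assertion.

If $f(x)\ge\delta/4$, then $F(x,y)$ exceeds its second entry by at least $\delta/8$. Apply $F_\rho\ge F-2\rho$ at $p$ and $F_\rho\le F$ at $p_J$. This gives
$$g(p)-g(p_J)\ge L\rho\Big(\frac\delta8-2\rho\Big)+\langle Gp_J,p-p_J\rangle\ge\frac{L\rho\delta}{16}=\frac{L\delta^2}{256N}.\qquad\square$$

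We now choose the instance at random. The elements of $J$ are independent and uniform in their blocks. The $k_j$ are independent of $J$ and of each other, with
$$\mathbb P(k_j=k\mid k_j\ge k)=1/N\qquad(0\le k<N).$$

**Lemma 3.6** *Let $n\ge s$ and $N\ge320n$. Consider a randomized method that knows the system and evaluates $(\Phi,\nabla\Phi)$ at $n$ arbitrary states.*

(i) *If it returns a control, then with probability at least $3/4$ the terminal state of that control satisfies $f(x)\ge\delta/4$.*

(ii) *If $s=1$ and it returns a number $\hat t$, then $|\hat t-t_1|>R/64$ with probability at least $2/3$.*

*Proof* We run the method against a simulator that uncovers the instance gradually. Initially each index $j$ is *unexposed* and has a counter $a_j=0$. Throughout, $k_j\ge a_j$.

A *test* of an unexposed index $j$ asks whether $k_j=a_j$. If not, $a_j$ increases by one. If so, $j$ becomes *exposed*, and the simulator asks the *membership question* whether $j\in J$.

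The simulator treats a query $(x,y,z)$ in two phases.

1. It repeatedly tests an unexposed index that maximizes $x_j-4\rho a_j$. It stops when it exposes an index outside $J$, or when all indices are exposed.
2. It tests each remaining unexposed index once.

Let $f'$ be obtained from $f$ by omitting the unexposed indices from the maximum over $j\notin J$, and put $F'=f'+\eta|y|$. The simulator returns the value and gradient of $L\rho F'_\rho+z/\gamma_0$. This answer depends only on the information already uncovered. In case (i), the terminal state of the output is processed as one more query.

Let $X$ be the total number of membership questions, and let $Y$ be the number with a positive answer.

**Claim 1** *If $Y<s/2$, then every answer is the true one, and $f(x)\ge\delta/4$ at every query.*

Fix a query. Some index of $J$ remains unexposed, so phase 1 ends by exposing an index $j_0\notin J$. After phase 2, every unexposed $j$ satisfies
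$$x_j-4\rho k_j\le x_j-4\rho a_j\le x_{j_0}-4\rho k_{j_0}-4\rho.\tag{3.7}$$
Hence $f=f'$ on the ball of radius $2\rho$ about $x$.

The inequality $x_j\le f(x)+4\rho N=f(x)+\delta/4$ holds for $j\notin J$ by definition. It holds for unexposed $j\in J$ by (3.7). Thus it holds throughout more than $s/2$ blocks. Since $\ell=M\delta$, the first entry of $f$ gives
$$f(x)\ge\tfrac12\big(\tfrac34\delta-f(x)\big).$$
Therefore $f(x)\ge\delta/4$. On the ball of radius $2\rho$ about $(x,y)$ we then have $f\ge\delta/8$, so $F=f+\eta|y|=F'$ there. Lemma 2.4 proves the claim.

**Claim 2** $\mathbb EX\le10n$.

Call a test *random* if $a_j<N$. Given the past, a random test exposes its index with probability $1/N$. Let $T\le N^2$ be the number of random tests, and let $X_1$ be the number of exposures they cause. Then $\mathbb EX_1=\mathbb ET/N$.

Any other exposure is preceded by $N$ random tests of the same index. Hence $X\le X_1+T/N$ and $\mathbb EX\le2\,\mathbb EX_1$.

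All first phases together expose at most $n+1+s$ indices. In each second phase, the expected number of exposures by random tests is at most one. Therefore $\mathbb EX\le4(n+1)+2s\le10n$.

**Claim 3** $\mathbb EY\le4\,\mathbb EX/M$.

Suppose that a block has so far received at most $M/2$ membership questions. The next question in it has a positive answer with conditional probability at most $2/M$. Such questions contribute at most $2\,\mathbb EX/M$ to $\mathbb EY$.

Every other positive answer occurs in a block with more than $M/2$ questions. There are at most $2X/M$ such blocks, and each gives at most one positive answer. This proves the claim.

By Claims 2 and 3 and Markov's inequality, $\mathbb P(Y\ge s/2)\le80n/N\le1/4$. Claim 1 now gives (i).

For (ii), let the simulator finish with a membership question for every unexposed cell whose midpoint is within $R/64$ of $\hat t$. This adds at most $N/32+1$ questions. The proof of Claim 3 still applies, so
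$$\mathbb P(Y=1)\le\frac4N\Big(10n+\frac N{32}+1\Big)<\frac13.$$
If $Y=0$, the simulated run is the true run and $|\hat t-t_1|>R/64$. □

**Theorem 3.2** *Let $n\ge s\ge1$. For every randomized method with $n$ evaluations, there is a problem satisfying (C1)–(C3), with $d\le323n$, on which the output $p$ satisfies*
$$g(p)-g^*\ge c_\nu\frac{Ls^2}{n^{2\nu+5}}$$
*with probability at least $3/4$. The optimal control is unique, and its switching function has exactly $s$ zeros, all simple. The conclusion holds even if the method knows the system.*

*Proof* Take $R=1$, $\sigma=0$ and $M=\lceil320n/s\rceil$. Then $320n\le N\le321n$ and $d=N+s+1\le323n$. An evaluation of $(g,G)$ is determined by one evaluation of $(\Phi,\nabla\Phi)$. By Lemmas 3.5 and 3.6(i), with probability at least $3/4$ the error is at least
$$\frac{L\delta^2}{256N}=\frac{\alpha^2Ls^2}{256N^{2\nu+5}}.$$
This probability is an average over finitely many instances, so the bound holds for at least one of them. The remaining assertions follow from Lemma 3.5. □

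**Corollary 3.1** *For $n\ge s\ge1$, the minimax error after $n$ evaluations over the class (C1)–(C3) lies between $c_\nu Ls^2n^{-2\nu-5}$ and $C_\nu Ls^2n^{-2\nu-5}$. This holds for deterministic methods, and for the expected error of randomized methods.*

**Remark 3.2** We note three consequences of the proofs.

(i) The operator $G$ in Theorem 3.2 is monotone and Lipschitz continuous. It is sequentially weakly continuous because $A$ has finite rank. Thus it satisfies the assumptions of [1]. Since the solution set is a single point, the lower bound also applies to the bilevel problem of [1], with any fixed upper-level operator.

(ii) The derivative of the cost with respect to a switching time $t_i$ is $\pm2Gp(t_i)$. Hence Theorem 3.2 also covers first-order switching-point methods.

(iii) Theorem 3.1 uses (C3) only through the bound $2s$ on the total variation of $p^*$. So knowing that the solution is bang-bang with one switch improves the worst-case error by at most a constant factor over knowing that its total variation is at most $2$.

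## 4 Applications to the location of a switching time

To turn a small cost error into a small error in the switching time, one needs a growth condition of the kind used in [7]. Fix $\mu>0$ and $\kappa\ge1$.

- **(C4)** For some $t^*\in(0,1)$, the control $p^*(t)=\operatorname{sign}(t^*-t)$ satisfies
$$(t-t^*)\,Gp^*(t)\ge\mu|t-t^*|^{\kappa+1},\qquad\forall t\in[0,1].$$

Under (C2) and (C4), $p^*$ is the unique optimal control. Let $\mathcal N(\varepsilon)$ be the least number of evaluations with which some method returns $\hat t$ with $|\hat t-t^*|\le\varepsilon$ on every problem satisfying (C1), (C2) and (C4). The next theorem holds both for deterministic methods and for randomized methods that must succeed with probability at least $1/2$.

**Theorem 4.1** *Fix $L$, $\mu$, $\kappa$ and $\nu$. As $\varepsilon\to0$, the following estimates hold with constants depending only on these four parameters.*

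(i) *If $\kappa\le2\nu+1$, then $\mathcal N(\varepsilon)=O(\ln^3(1/\varepsilon))$.*

(ii) *If $\kappa>2\nu+1$, then $\mathcal N(\varepsilon)=\Theta\big(\varepsilon^{-(\kappa-2\nu-1)/(2\nu+5)}\big)$.*

*The upper bounds are attained by a deterministic method that uses only $\mu$, $\kappa$ and $\varepsilon$.*

*Proof* The proof has three parts.

**Claim 1** *For $p\in V$, put $\Delta=\int_0^1|p-p^*|$ and $\hat t=\frac12(1+\int_0^1p)$. Then*
$$|\hat t-t^*|\le\frac\Delta2,\qquad g(p)-g^*\ge\mu\Big(\frac\Delta8\Big)^\kappa\frac\Delta2.$$

The first inequality follows from $\int_0^1p^*=2t^*-1$. Convexity and (C4) give
$$g(p)-g^*\ge\mu\int_0^1|t-t^*|^\kappa|p-p^*|\,dt.$$
Since $|p-p^*|\le2$, the set $|t-t^*|\le\Delta/8$ contributes at most $\Delta/2$ to $\Delta$. This proves the second inequality.

**Claim 2** *The upper bounds hold.*

Suppose that $t^*$ is known to lie in $[t_0,t_0+R]\subset[0,1]$. Fix the control at $1$ to the left of this interval and at $-1$ to its right. Then rescale the interval to $[0,1]$.

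The reduced problem has the same optimal value, and its kernel is $Rb(t_0+Rt)$. It satisfies (C1)–(C3) with $s=1$ and $\beta=R^{\nu+1}$. Each of its evaluations costs one evaluation of the original problem.

Apply Algorithm 3.2 until $\varepsilon_i\le\mu(R/16)^\kappa R/4$. By Claim 1, $\Delta\le R/2$, so we obtain a subinterval of $[0,1]$ of length $R/2$ that contains $t^*$. By (3.3), this takes
$$O\big(R^{(2\nu+1-\kappa)/(2\nu+5)}+\ln^2(2/R)\big)$$
evaluations. Summing over $R=1,\frac12,\frac14,\dots$ with $R>\varepsilon$ proves both upper bounds.

**Claim 3** *The lower bound in (ii) holds.*

Use the construction of Section 3.2 with
$$s=1,\qquad R=64\varepsilon,\qquad\sigma(t)=2^\kappa\mu(t-R)_+^\kappa.$$
The function $\sigma$ is of class $C^\nu$ because $\kappa>\nu$. In this case
$$\Lambda=\frac{L\delta^2}{1024NR^2}=\frac{\alpha^2LR^{2\nu}}{1024N^{2\nu+5}}.$$
Let $N$ be the largest integer for which $\Lambda\ge\mu(2R)^{\kappa-1}$. Then $N$ has order $\varepsilon^{-(\kappa-2\nu-1)/(2\nu+5)}$. For small $\varepsilon$ we have $R\le1$ and $N\ge320$.

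We verify (C4) with $t^*=t_1$, using (3.6). For $t\le2R$,
$$(t-t_1)Gp_J(t)\ge\Lambda(t-t_1)^2\ge\mu|t-t_1|^{\kappa+1}.$$
For $t\ge2R$,
$$Gp_J(t)\ge\sigma(t)\ge\mu t^\kappa\ge\mu(t-t_1)^\kappa.$$
By Lemma 3.6(ii), any method with $\lfloor N/320\rfloor$ evaluations has $|\hat t-t^*|>\varepsilon$ with probability at least $2/3$ on one of these instances. Hence $\mathcal N(\varepsilon)>N/320$. □

**Remark 4.1** For a merely continuous kernel, only linear growth at the switch guarantees a polylogarithmic count that is independent of the state dimension. With cubic growth the exact order is $\varepsilon^{-2/5}$, compared with the conditional gradient bound $O(\varepsilon^{-2})$. One bounded derivative of the kernel makes the cubic case polylogarithmic.

## 5 Conclusions

We determined how far the projection algorithms of [1] can be improved, in the number of evaluations, on single-input linear control problems with a smooth convex terminal cost and few switches. Under (C1)–(C3) and for $n\ge s$, the optimal worst-case error has order $Ls^2n^{-5-2\nu}$, and randomization does not improve it. For a single switch satisfying (C4), the threshold $\kappa=2\nu+1$ separates polylogarithmic from polynomial complexity.

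The lower bounds use nonquadratic terminal costs and state dimensions proportional to the number of evaluations. We have not determined the optimal order for quadratic terminal costs or the optimal power of the logarithm in Theorem 4.1(i). It also remains open whether the same rates can be attained with inexpensive iterations.
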